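\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\call}{{\tt call}}
\newcommand{\create}{{\tt create}}
\newcommand{\upd}{{\tt upd}}
\newcommand{\body}{{\tt body}}
\newcommand{\Plan}{\textsc{Plan}}
\newcommand{\lm}{{\rm left}}
\newcommand{\rmar}{{\rm right}}
\newcommand{\core}{{\rm core}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\dup}{\sqsubseteq}

\begin{document}
\title{A Decidability Dichotomy for Planning over Finite-State Locally Simple Document Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Transactions of a document theory terminate if its dependency graph is acyclic. We study planning over such theories: can some sequence of user actions produce a document with a required status? We consider finite-state theories, in which a transaction reads only the status of its own document and a parameter, both from finite sets. It may call transactions on all documents of a form, in the order of their IDs, and may itself create at most one document of each form. The number of documents is unbounded. For every acyclic dependency graph with marked user transactions, we determine whether planning for finite-state theories over this graph is decidable. It is undecidable exactly when the graph contains one of three patterns, which can be detected in polynomial time. The decision procedure rests on a result about words: the output length of any composition of copyful streaming string transducers is monotone for a well-quasi-order compatible with concatenation.
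\end{abstract}

\section{Introduction}

The Document Modeling approach describes a business process by documents and by transactions over them. A transaction can change its document, create documents, and fire further transactions on collections of documents. Mantsivoda and Ponomaryov \cite{MP19,MP20} formalized the approach in order to automate two reasoning tasks. Projection asks for the result of given actions, and planning asks for actions which achieve a given result. In \cite{MP20} they proved that termination of transactions is undecidable, and that it is guaranteed for \emph{locally simple} theories, whose dependency graph is acyclic. They also showed that such theories can create a number of documents given by a tower of exponentials. Their analysis concentrates on the complexity that comes from the relationships between transactions, as opposed to arithmetic and queries.

Local simplicity makes projection computable. It does not settle planning, since a plan may be arbitrarily long and the user may choose a document at each step. The natural question is which relationships between transactions make planning decidable.

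Planning with unboundedly many objects is undecidable in general \cite{Ahmetaj,Correa}. One line of positive results bounds the number of objects in a state or in a run \cite{Bagheri,DeGiacomo}. Another one counts the objects in each status and requires the counts to change monotonically, as in broadcast protocols \cite{EFM} and affine nets \cite{FMP}. Neither covers nested calls over collections of documents. A document called by all members of a collection can observe their order, count them modulo a constant, and detect that some status is absent. Nested calls also multiply and exponentiate the numbers of documents. A classification by a graph is known in classical planning \cite{ChenGimenez}, but there the state space is finite and the issue is tractability.

We answer the question for \emph{finite-state} theories, which are defined in Section~\ref{Sect:Theories}. They have no arithmetic and no references between documents. A transaction sees a finite status of its own document and a finite parameter, calls transactions on all documents of a form in the order of IDs, and itself creates at most one document of each form. For every acyclic dependency graph, we prove that planning for these theories is undecidable if the graph contains one of three patterns, and decidable otherwise (Theorem~\ref{Thm:Main}). The decidable side allows for tower-like growth together with actions on individual documents, and it is Ackermann-hard.

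The main difficulty is to compare two plans in a way that remains valid under all continuations. For this we introduce \emph{duplication orders} on words. We prove that they are well-quasi-orders and that they pull back along copyful streaming string transducers, hence along any composition of such transducers (Theorem~\ref{Thm:Monotone}). The backward search for well-structured systems \cite{ACJT,FS} can then be applied.

Several ingredients have predecessors. Our second pattern is modelled on weak acyclicity \cite{FKMP}. The duplication rule resembles the rules $a\to axa$ of Bucher, Ehrenfeucht and Haussler \cite{BEH}, with a product of idempotent factors in place of the letter $a$. Theorem~\ref{Thm:Monotone} is close in spirit to the higher-order version of Kruskal's theorem conjectured by Asada and Kobayashi \cite{AK}, which we neither use nor prove.

\section{Preliminaries}

\subsection{Basics of Orders and Finite Monoids}

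A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence $x_1,x_2,\ldots$ has $i<j$ with $x_i\leqslant x_j$. In a wqo, every increasing chain of upward closed sets stabilizes. Finite unions and products of well-quasi-ordered sets are well-quasi-ordered. By Higman's lemma \cite{Higman}, so are finite sequences over a wqo, ordered by embedding.

We use Simon's factorization forest theorem \cite{Simon} in the following form. Let $\mu$ be a homomorphism from $A^*$ to a finite monoid, for a finite alphabet $A$. Put
$$L_0=A\cup\{\varepsilon\},\qquad L_{i+1}=L_iL_i\ \cup\ \bigcup_{e=e^2}\,(L_i\cap\mu^{-1}(e))^+ .$$
Then $L_i=A^*$ for some $i$.

Elements $s,t$ of a monoid $M$ are \emph{$\mathcal J$-equivalent} if $MsM=MtM$. Finite monoids are \emph{stable} \cite{Pin}: if $st$ is $\mathcal J$-equivalent to $s$ then $s\in stM$, and if $st$ is $\mathcal J$-equivalent to $t$ then $t\in Mst$.

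\subsection{Conventions on Transducers}

By a \emph{transducer} we mean a copyful streaming string transducer \cite{FR}. It has a deterministic finite control and finitely many registers, which hold words and have fixed initial contents. It reads the input from left to right. On each letter it simultaneously assigns to every register a concatenation of registers and output letters, determined by the letter and the control state. A register may be used several times in these concatenations. The output is the final content of a designated register.

Preimages of regular languages under a transducer are effectively regular, since an automaton can store the values of all registers in a finite monoid. The same therefore holds for compositions of transducers.

\section{Finite-State Document Theories}\label{Sect:Theories}

\subsection{Theories and Plans}

A \emph{dependency graph} $D$ over a finite set of forms is a finite acyclic directed graph. Its vertices are \emph{transactions}, each of which belongs to a form, and a sink $(F,CreateDoc)$ for each form $F$. Some transactions are marked as \emph{public}. We assume that every transaction is reachable from a public one, since the others are never executed.

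\begin{definition}[Finite-State Theory]
A finite-state theory over $D$ consists of:
\begin{itemize}
\item pairwise disjoint finite sets $Q_F$ of \emph{statuses}, one for each form $F$, each with a distinguished \emph{blank} status;
\item a finite set of \emph{parameters}, and a set of \emph{actions} $(t,p)$, where $t$ is a public transaction and $p$ is a parameter;
\item for each transaction $t$ of a form $F$, parameter $p$ and status $q\in Q_F$, a new status $\rho_{t,p}(q)\in Q_F$ and a \emph{body}.
\end{itemize}
A body is a finite sequence of instructions $\call(t',p')$, where $D$ has an edge from $t$ to $t'$, and $\create(q')$, where $q'\in Q_G$ and $D$ has an edge from $t$ to $(G,CreateDoc)$. It contains at most one $\create$ instruction for each form $G$.
\end{definition}

Let $Q$ be the set of all statuses. A \emph{model} gives a word $u_F\in Q_F^*$ for each form $F$. This word lists the statuses of the documents of $F$ in the order of their IDs.

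To execute $t$ with parameter $p$ on a document of status $q$, we change the status to $\rho_{t,p}(q)$ and then run the body for $t,p,q$ from left to right. The instruction $\create(q')$ appends a document of status $q'$ to the word of its form. The instruction $\call(t',p')$ is a \emph{scan} of the form of $t'$. It takes the documents of this form that exist when the scan starts, and executes $t'$ with $p'$ on each of them in order. Each execution is completed before the next one begins. All executions terminate because $D$ is acyclic.

These are the locally simple theories of \cite{MP20} restricted to finite values and to conditions on the current document and the parameter, with the stated limit on creation. We also fix three conventions that differ from \cite{MP20}: scans follow the order of IDs, a scan selects its documents when it starts, and a new document receives its status at once.

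A \emph{plan} is a finite sequence of steps. In each step the user either creates a blank document of any form, or executes an action $(t,p)$ on a freely chosen document of the form of $t$.

\begin{definition}[Planning Problem]
An instance of $\Plan(D)$ is a finite-state theory over $D$, an initial model, and a set of goal statuses. The question is whether some plan leads to a model in which a document has a goal status.
\end{definition}

\subsection{Patterns in Dependency Graphs}

A transaction is \emph{inner} if it has an incoming edge. A \emph{relay} is an inner transaction with an edge to a transaction.

The \emph{flow graph} of $D$ has the forms as vertices. It has an edge $F\to G$ if some inner transaction $t$ of the form $F$ has a path to $(G,CreateDoc)$. The edge is \emph{special} if for some such $t$:
\begin{enumerate}
\item[(a)] some path from $t$ to $(G,CreateDoc)$ passes through another transaction, or
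\item[(b)] there is a non-empty path from $t$ to a transaction of the form $G$.
\end{enumerate}
A form is \emph{exposed} if it has a public transaction, or is reachable in the flow graph from a form that has one. The other forms are \emph{hidden}.

\begin{definition}[Tame Dependency Graph]
The graph $D$ is tame if it contains none of the following patterns:
\begin{itemize}
\item[] {\rm(P1)} a non-empty path from an inner transaction to a transaction of the same form;
\item[] {\rm(P2)} a cycle in the flow graph, possibly a loop, through a special edge;
\item[] {\rm(P3)} a relay of an exposed form.
\end{itemize}
\end{definition}

Tameness can be checked in polynomial time by graph reachability.

\begin{theorem}[Dichotomy for Planning]\label{Thm:Main}
For every dependency graph $D$, the problem $\Plan(D)$ is decidable if and only if $D$ is tame. A single algorithm solves it for all tame graphs.
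\end{theorem}

For example, suppose that a public transaction of a desk calls all contracts, each contract calls all stores, and a store may create an order. Suppose also that the user can pay an individual order, which notifies the desks. This graph is tame. It acquires (P3) if the user can also edit an individual contract. The tower construction of \cite{MP20} has a tame graph once its top-level transactions are assigned to a separate form. In that construction, each document of a form $F_{i-1}$ makes every document of $F_i$ create a copy of itself.

\section{Duplication Orders}

\begin{definition}[Duplication Order]
Let $\mu$ be a homomorphism from $A^*$ to a finite monoid and let $k\geqslant1$. A \emph{window} is a word $W=x_1\cdots x_k$ whose factors $x_i$, possibly empty, have the same idempotent image $e$ under $\mu$. The duplication order given by $\mu,k$ is the least quasi-order $\dup$ on $A^*$ such that
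$$\alpha\,W\,\beta\ \dup\ \alpha\,W\,y\,W\,\beta$$
for all words $\alpha,\beta$, all windows $W$, and all words $y$ with $e\,\mu(y)\,e=e$.
\end{definition}

A duplication order is compatible with concatenation, and $u\dup u'$ implies $|u|\leqslant|u'|$. Any two duplication orders on $A^*$ contain a common one, given by the product of the homomorphisms and the larger $k$.

\begin{lemma}[Duplication Orders are Wqos]\label{Lem:Wqo}
Every duplication order over a finite alphabet is a wqo.
\end{lemma}
\begin{proof}
We show by induction that each set $L_i$ in Simon's theorem is well-quasi-ordered. The set $L_0$ is finite, and products of a bounded number of words from $L_i$ are covered by closure under products. It remains to treat an infinite sequence of words $x_1\cdots x_n$ with $n\geqslant k+2$ and all factors in $L_i\cap\mu^{-1}(e)$, for a fixed idempotent $e$.

With such a word we associate the tuples
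$$T_j=(x_j,\ldots,x_{j+k},\ j\bmod(k+1)),\qquad 1\leqslant j\leqslant n-k .$$
We compare tuples componentwise, with equality in the last component. Apply Higman's lemma, comparing the first and the last tuples separately. We obtain a word $x_1\cdots x_n$, a later word $x'_1\cdots x'_{n'}$, and a strictly increasing map $\phi$ such that $\phi(1)=1$, $\phi(n-k)=n'-k$, and $T_j\leqslant T'_{\phi(j)}$ for all $j$. Because of the residues, each difference $\phi(j+1)-\phi(j)$ is either $1$ or at least $k+2$.

Split $1,\ldots,n-k$ into maximal intervals $[a,b]$ on which the difference is $1$. The later word consists of the segments $x'_{\phi(a)}\cdots x'_{\phi(b)+k}$, separated by gaps of image $e$. In the earlier word, proceed from left to right. For each interval $[a,b]$ except the last, duplicate the window $x_{b+1}\cdots x_{b+k}$ and insert the corresponding gap. This gives the segments $x_a\cdots x_{b+k}$ separated by the same gaps. Increasing the factors within each segment gives the later word. \qed
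\end{proof}

\begin{lemma}[Pulling Back a Duplication Order]\label{Lem:Pullback}
Let $f\colon A^*\to B^*$ be computed by a transducer and let $\dup$ be a duplication order on $B^*$. There is a duplication order $\dup'$ on $A^*$ such that $u\dup'u'$ implies $f(u)\dup f(u')$.
\end{lemma}
\begin{proof}
A transducer is the composition of a map which annotates each letter with the current control state and a transducer without control. We treat these separately. In both cases, let the order on the output be given by $\mu\colon B^*\to M$ and $k$.

\smallskip\noindent\emph{Annotation.}
Write $c\cdot x$ for the state reached from $c$ on $x$, and $[c,x]$ for the annotated word. Identify two words $x$ if they give the same map $c\mapsto(c\cdot x,\mu[c,x])$. This is a congruence of finite index, and we use its quotient with windows of $k+1$ factors.

Let $W=x_0\cdots x_k$ be read from a state $c_0$, let $WyW$ be a permitted duplication, and put $c=c_0\cdot x_0$. Each $x_i$ and the word $yx_0$ lead from $c$ to $c$. The word $E=[c,x_1\cdots x_k]$ is a window for $\mu$. The annotations of $W$ and $WyW$ are $[c_0,x_0]E$ and $[c_0,x_0]E[c,yx_0]E$. Both end in the state $c$, and $\mu(E[c,yx_0]E)=\mu(E)$. So they differ by a permitted duplication.

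\smallskip\noindent\emph{Transducers without control.}
We regard output letters as registers that never change. Let $\Sigma$ be the set of registers. Each input word $x$ defines an endomorphism $h_x$ of $\Sigma^*$, with $h_{xx'}=h_x\circ h_{x'}$. The output is the image of $h_x(b_0)$ under the initial contents, for a fixed $b_0\in\Sigma$. Hence it suffices to choose $\dup'$ so that
\begin{equation}\label{Eq:Goal}
V(h_W(b))\ \dup\ V(h_{WyW}(b))
\end{equation}
for each permitted duplication, each $b\in\Sigma$, and each homomorphism $V\colon\Sigma^*\to B^*$.

Let $C\subseteq\Sigma$. A word $w$ containing a letter from $C$ factors uniquely as $\lm(w)\,\core(w)\,\rmar(w)$, where the core extends from the first $C$-letter to the last one. By Ramsey's theorem, there is a number $R\geqslant2$ with the following property. For any homomorphism $\nu\colon\Sigma^*\to M$, a word with at least $R$ occurrences of $C$-letters has $k$ consecutive factors which each contain a $C$-letter and have the same idempotent image under $\nu$.

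Identify input words $x,x'$ if $\varphi\circ h_x=\varphi\circ h_{x'}$ for every homomorphism $\varphi$ from $\Sigma^*$ to a monoid with at most $m$ elements. This is a congruence of finite index. Choose $m\geqslant|M|$ so large that the class of $x$ determines the following data on each word $h_x(c)$, $c\in\Sigma$, for all $C$ and $\nu$:
\begin{itemize}
\item the letters that occur, the first and the last $C$-letter, and the number of $C$-letters up to $R$;
\item the images under $\nu$ of its left part, core and right part;
\item whether it has a good occurrence of a given letter, as defined below.
\end{itemize}
This is possible because these data are described by finitely many regular languages, which depend only on $\Sigma$, $M$ and $k$. We define $\dup'$ by this congruence and windows of $K=|\Sigma|(k+1)+3$ factors.

Fix $V$, a window $W=x_1\cdots x_K$ with factors in an idempotent class $e$, and a word $y$ with $WyW\in e$. Put
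$$V_i=V\circ h_{x_1\cdots x_i},\qquad V'_i=V\circ h_{Wyx_1\cdots x_i},\qquad z_i=x_{i+1}\cdots x_K\,y\,x_1\cdots x_i .$$
Then $V'_i=V_i\circ h_{z_i}$, and $z_i\in e$ for $1\leqslant i<K$. The homomorphism $\nu=\mu\circ V_i$ is the same for all $i\geqslant1$, and $\nu\circ h_x=\nu$ for $x\in e$.

Write $b\to c$ if $c$ occurs in $h_x(b)$ for $x\in e$. This relation is transitive because $e$ is idempotent. Say that $c$ is \emph{below} $b$ if $b\to c$ and $c\not\to b$. Let $n(b)$ be the number of letters below $b$; then $n(c)<n(b)$ whenever $c$ is below $b$. We prove by induction on $n(b)$ that
\begin{equation}\label{Eq:Claim}
V_i(b)\dup V'_i(b)\quad\text{for}\quad (n(b)+1)(k+1)+2\leqslant i<K .
\end{equation}
Applying this with $i=K-1$ to the letters of $h_{x_K}(b)$ gives (\ref{Eq:Goal}).

If $b\not\to b$, all letters of $h_{x_i}(b)$ are below $b$, and (\ref{Eq:Claim}) follows from the induction hypothesis at $i-1$. So let $b\to b$ and $C=\{c\mid b\to c\to b\}$. For $x\in e$ and $c\in C$, the word $h_x(c)$ contains all letters of $C$, and its other letters are below $b$. Letters below $b$ produce only letters below $b$. Let $b^-$ and $b^+$ be the first and the last $C$-letter of $h_x(b)$. By idempotency, $b^-$ is also the first $C$-letter of $h_x(b^-)$, and $b^+$ is the last $C$-letter of $h_x(b^+)$.

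Put $j=i-k-1\geqslant2$ and $X=x_{j+1}\cdots x_i$, and note that $z_jX=Xz_i$. Let
$$w=h_X(b),\qquad w'=h_{z_jX}(b)=h_{Xz_i}(b).$$
Then $V_i(b)=V_j(w)$ and $V'_i(b)=V_j(w')$. We compare the three parts of $w$ and $w'$ separately.

\smallskip\noindent\emph{Left and right parts.}
For $x,x'\in e$ and $c\in\{b,b^-\}$ we have
\begin{equation}\label{Eq:Left}
\lm(h_{xx'}(c))=h_x(\lm(h_{x'}(c)))\ \lm(h_x(b^-)).
\end{equation}
The element $g=\nu(\lm(h_x(b^-)))$ does not depend on $x\in e$, and (\ref{Eq:Left}) shows that it is idempotent. Let $E=V_j(\lm(h_{x_{j+1}\cdots x_{i-1}}(b^-)))$. Repeated use of (\ref{Eq:Left}) writes $E$ as the product of the $k$ words $V_{r-1}(\lm(h_{x_r}(b^-)))$, for $r=i-1,\ldots,j+1$. Each has image $g$, so $E$ is a window. Also by (\ref{Eq:Left}), $E$ is a suffix of $V_j(\lm(w))$.

Write $z_j=x_{j+1}\cdots x_{i-1}z$, so that $z\in e$. Two applications of (\ref{Eq:Left}) give
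$$V_j(\lm(w'))=V'_j(\lm(w))\ Y\ E,\qquad\text{where } Y=V_{i-1}(\lm(h_z(b^-))).$$
Since $\mu(Y)=g$, we can duplicate the suffix $E$ and then use the induction hypothesis at $j$:
$$V_j(\lm(w))\ \dup\ V_j(\lm(w))\,Y\,E\ \dup\ V'_j(\lm(w))\,Y\,E .$$
The right parts are symmetric.

\smallskip\noindent\emph{Cores.}
If $h_x(b)$ has a single occurrence of a $C$-letter for $x\in e$, both cores equal $b$. Otherwise $h_{x^r}(b)$ has more than $r$ such occurrences for every $r\geqslant 1$. It follows that $h_x(c)$ has at least $R$ of them for all $x\in e$ and $c\in C$. As $\nu(h_x(c))=\nu(c)$, the elements $\nu(c)$, $c\in C$, lie in one $\mathcal J$-class $J$. Every factor of $h_x(c)$ that contains a $C$-letter also has its image in $J$.

We first show that, for $c\in C$ and $\gamma\in\Sigma^*$,
\begin{equation}\label{Eq:Star}
\nu(c\gamma c)=\nu(c)\quad\text{implies}\quad V_j(c)\dup V_j(c\gamma c).
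\end{equation}
By the choice of $R$, we have $V_j(c)=V_{j-1}(h_{x_j}(c))=PE'S$ for a window $E'$ of image $g'\in J$. Then $V_j(c\gamma c)=PE'y'E'S$, where $y'=S\,V_j(\gamma)\,P$. The assumption says that
$$\mu(P)\,g'\mu(y')g'\,\mu(S)=\mu(P)\,g'\,\mu(S)\in J .$$
By stability, $g'\in M\mu(P)g'$ and $g'\in g'\mu(S)M$. We can therefore cancel $\mu(P)$ and $\mu(S)$ and obtain $g'\mu(y')g'=g'$. This proves (\ref{Eq:Star}).

Next, consider a word $s=s_1bs_2$ over $C$ and the letters below $b$, with a marked occurrence of $b$. For $x\in e$, this occurrence gives a factorization
$$\core(h_x(s))=\alpha\ \core(h_x(b))\ \beta .$$
If $s_1$ has no $C$-letter then $\alpha$ is empty. Otherwise $s_1=s'cs''$, where $c$ is the first $C$-letter, and
$$\nu(\alpha)=\nu\big(\core(h_x(c))\,\rmar(h_x(c))\big)\ \nu(s'')\ \nu\big(\lm(h_x(b))\big).$$
A symmetric formula holds for $\beta$. Thus $\nu(\alpha)$ and $\nu(\beta)$ do not depend on $x\in e$. We call the occurrence \emph{good} if both are idempotent. By these formulas, having a good occurrence is a regular property of $s$, specified by $b$, $C$, $\nu$ and a bounded number of elements of $M$. So there are only finitely many such properties, as required in the choice of $m$.

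We claim that $h_{z_i}(b)$ has a good occurrence of $b$. It suffices to find one in $w_r=h_{X^r}(b)$ for some $r\geqslant 1$, since $X^r$ and $z_i$ are both in $e$. Fix an occurrence of $b$ in $w_1$. Applying $h_{X^l}$ to it gives $\core(w_{l+1})=\alpha_l\,\core(w_l)\,\beta_l$, where $\nu(\alpha_l)$ and $\nu(\beta_l)$ do not depend on $l\geqslant1$. Hence
$$\core(w_{r+1})=\alpha_r\cdots\alpha_1\ \core(w_1)\ \beta_1\cdots\beta_r .$$
The copy of $w_1$ in the middle is the image under $h_X$ of an occurrence of $b$ in $w_r$. This occurrence is good if $r$ is chosen so that all $r$-th powers in $M$ are idempotent. The claim follows.

Since $w'=h_X(h_{z_i}(b))$, we obtain $\core(w')=\alpha\,\core(w)\,\beta$ with $\nu(\alpha)$ and $\nu(\beta)$ idempotent. Both cores begin with $b^-$. If $\alpha$ is non-empty, it begins with $b^-$ and $\nu(\alpha)\in J$. Stability gives $\nu(b^-)\in\nu(\alpha)M$, and hence $\nu(\alpha b^-)=\nu(b^-)$. By (\ref{Eq:Star}), $V_j(b^-)\dup V_j(\alpha b^-)$. Symmetrically, $V_j(b^+)\dup V_j(b^+\beta)$. Therefore $V_j(\core(w))\dup V_j(\core(w'))$, which completes the proof of (\ref{Eq:Claim}). \qed
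\end{proof}

\begin{theorem}[Compositions of Transducers are Monotone]\label{Thm:Monotone}
Let $f_1,\ldots,f_n$ be compositions of transducers with a finite input alphabet $A$. There is a wqo $\dup$ on $A^*$, compatible with concatenation, such that $u\dup u'$ implies $|f_i(u)|\leqslant|f_i(u')|$ for all $i$.
\end{theorem}
\begin{proof}
Take any duplication order on the outputs of $f_i$ and pull it back through the composition by Lemma~\ref{Lem:Pullback}. Choose a duplication order contained in the $n$ resulting orders. It is a wqo by Lemma~\ref{Lem:Wqo}. \qed
\end{proof}

\section{Decidability of Planning}

We first show that each pattern leads to undecidability and then give an algorithm for tame graphs. Together these results prove Theorem~\ref{Thm:Main}.

\begin{theorem}[Each Pattern Makes Planning Undecidable]\label{Thm:Undecidable}
If $D$ is not tame then $\Plan(D)$ is undecidable.
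\end{theorem}
\begin{proof}
Consider a one-way cellular automaton with symbols including $\$$, $\square$ and $\#$, and a rule $\delta$ with $\delta(a,\$)=\$$ for all $a$. Cell $0$ holds $\$$ and the cells $1,2,\ldots$ initially hold $\square$. In each round, a cell with symbol $a$ and left neighbour $\ell$ receives $\delta(\ell,a)$. It is undecidable whether $\#$ ever appears. Indeed, cell $1$ can start a Turing machine, and two rounds can simulate one step of it with the tape shifted by one cell. The first $n$ cells evolve independently of the others, so it suffices to simulate a number of cells chosen by the user.

In the theories below, a document ignores a call unless we say otherwise. Any path in $D$ can be used to transmit a message from a finite set. For each transaction that has to pass the message on, we put into the initial model one \emph{conductor} document, with statuses of its own. The parameter names the path and carries the message, and only the appropriate conductor reacts. In particular, for every inner transaction we can provide an action which causes one scan with a prescribed parameter.

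The cells will be documents of a form $F$ that has an inner transaction. One action scans $F$ and turns every blank document into a cell with symbol $\square$. It also turns a dormant document of the initial model, which precedes all blank ones, into the cell $\$$. The first conductor records this action in its status and does not transmit it again. So the user fixes the number of cells once. Except for (P3), the goal is a cell with symbol $\#$.

\smallskip\noindent(P1) Let $t$ be inner, with a non-empty path to $t'$, both of the form $F$. A cell stores its symbol $a$ and an additional symbol $\ell$. When $t$ is executed on it, the cell changes $a$ to $\delta(\ell,a)$ and sends the old $a$ along the path. The transaction $t'$ makes every cell store this message as $\ell$. Thus one scan by $t$ performs one round.

\smallskip\noindent(P2) Let $F\to G$ be a special edge witnessed by $t$, and fix a simple path from $G$ to $F$ in the flow graph. For each edge of this path we provide a \emph{forwarding} scan. In it, each cell causes the creation of a copy of itself in the next form and becomes inert. So the whole tape moves to the next form, in the same order. It remains to perform a round while moving the tape from $F$ to $G$. In both cases below, a cell of $F$ becomes inert when $t$ is executed on it.

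In case (a), each cell sends its symbol $a$ along the path to $(G,CreateDoc)$. The first conductor on this path remembers the previous symbol $\ell$ and passes on $\delta(\ell,a)$.

In case (b) we may assume $G\neq F$, since otherwise (P1) applies. We omit the cell $\$$ and number the cells from the end of the word. A cell first sends its symbol $a$ to all documents of $G$, and then causes the creation of a \emph{waiting} document of $G$ which stores $a$. A waiting document with symbol $a$ that receives $\ell$ becomes a cell with symbol $\delta(\ell,a)$. The last document remains waiting, and the next forwarding scan treats it as a cell with symbol $\delta(\$,a)$.

In both cases there is one tape at any time, and the scans that move it do nothing on a form which does not hold it. Hence every plan simulates the automaton correctly, and any number of rounds can be performed.

\smallskip\noindent(P3) Let $r$ be a relay of a form $H$. Fix a simple, possibly empty, path in the flow graph to $H$ from a form $F$ with a public transaction. A cell stores its symbol $a$ and a guess $\ell$, which the user can set by the public transaction. A scan of $F$ makes each cell issue a report $(\ell,a)$ and change $a$ to $\delta(\ell,a)$. If $F=H$, this scan is made by $r$. Otherwise the reports are created as documents and forwarded along the path to $H$. The relay delivers each report once to a \emph{monitor} document, through its outgoing edge.

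Reports arrive in the order in which they were issued. For each report with $a\neq\$$, the monitor checks that $\ell$ is the symbol of the previous report, and it becomes inert after a mismatch. It takes the goal status on receiving $a=\#$. At that point the guesses in all earlier rounds have been verified, so $\#$ does appear in the automaton. Conversely, if $\#$ appears, the user reaches the goal by guessing correctly. \qed
\end{proof}

For the rest of the argument, fix a tame graph $D$, a theory over it, and an initial model. There is no pattern (P3), so a scan of an exposed form only changes statuses in this form and creates documents of exposed forms. It does not affect the hidden words.

Call the strongly connected components of hidden forms in the flow graph \emph{tiers}, and number them $1,\ldots,m$ in topological order. There is no pattern (P2), so a special edge from a tier leads to a higher tier or to an exposed form.

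Let $s=\call(t,p)$ be a scan of a form $F$ of tier $j$. For $q\in Q_F$, let $\body_s(q)$ be the body for $t,p,q$ without the instructions that create documents of tier $j$. For a form $G$ of tier $j$, let $\kappa_{s,G}(q)\in Q_G\cup\{\varepsilon\}$ be what the original body creates in $G$. We extend these maps by $\varepsilon$ and $\rho_{t,p}$ by the identity to the other statuses, and then homomorphically to words. We introduce an instruction $\upd_s$ which simultaneously performs
$$u_G:=\rho_{t,p}(u_G)\ \kappa_{s,G}(u_F)\qquad\text{for all forms $G$ of tier $j$.}$$

\begin{lemma}[Unfolding a Scan]\label{Lem:Unfold}
The scan $s$ has the same effect as the sequence $\body_s(u_F)\,\upd_s$. The instructions in $\body_s(q)$ never cause a scan of $F$ or the creation of a document in the tiers $1,\ldots,j$.
\end{lemma}
\begin{proof}
A nested scan of $F$ would give (P1). A nested creation gives a special edge from $F$, and the remaining direct creations follow flow edges that leave tier $j$. This proves the second statement. Moreover, if $t$ creates documents of a form $G$ of tier $j$, it causes no scan of $G$, by condition (b) and the absence of (P2). Thus nothing else in the scan reads or extends the words changed by $\upd_s$, and these changes can be postponed to its end. \qed
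\end{proof}

Scans of higher tiers can change statuses in lower tiers. We now show that this feedback depends on a finite amount of information. When a scan of a hidden form is unfolded completely, each instruction $\upd$ applies a map $\rho_{t,p}$. We call the composition $Q\to Q$ of these maps the \emph{relabeling} of the scan.

\begin{lemma}[Feedback is Finite-State]\label{Lem:Feedback}
There is an equivalence $\sim$ of finite index on tuples of hidden words which is preserved by every instruction, and such that the relabeling of a scan depends only on the class of the tuple on which it starts. The classes, the action of instructions on them, and the relabelings are computable.
\end{lemma}
\begin{proof}
Let a \emph{state} be a tuple of hidden words together with a map $\lambda\colon Q\to Q$. Each instruction $\upd$ composes $\lambda$ with its map $\rho_{t,p}$, and $\lambda$ has no influence on the execution. For $j=m,\ldots,1$ we will define a congruence $\approx_j$ of finite index on $Q^*$. For $1\leqslant j\leqslant m+1$, write $\sigma\sim_j\sigma'$ if the two states have the same $\lambda$, the same words in the tiers below $j$, and $\approx_i$-equivalent words in each tier $i\geqslant j$. We show by descending induction that all instructions preserve $\sim_j$. This is clear for $\sim_{m+1}$, which is equality.

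Let $I_j$ be the set of the instructions that cannot cause creation in the tiers $1,\ldots,j$. They act on the $\sim_{j+1}$-classes. A sequence of them changes $\lambda$ and the words of the tiers $1,\ldots,j$ by a single map $Q\to Q$. So from any class they reach at most
$$K_j=|Q|^{|Q|}\prod_{i>j}\ \prod_{F\text{ of tier }i}{\rm index}(\approx_i)$$
classes. Define $u\approx_ju'$ if $u$ and $u'$ induce the same transformation in every deterministic automaton over $Q$ with at most $K_j$ states. This congruence has finite index and is preserved by all endomorphisms of $Q^*$. Hence $\sim_j$ is preserved by the instructions $\create$ and $\upd$. Scans of exposed forms do not change states.

For a scan $s$ of a form $F$ of tier $i$, we use induction on the length of the longest path from its transaction in $D$. Let $\sigma\sim_j\sigma'$, and let $u,u'$ be their words for $F$. By this induction, running $\body_s(u)$ on $\sigma$ and on $\sigma'$ gives $\sim_j$-equivalent states. If $i<j$ then $u=u'$. If $i\geqslant j$, consider the automaton on the $\sim_{i+1}$-classes reachable from $\sigma'$ by $I_i$, in which a letter $q$ acts as $\body_s(q)$. It is well defined by Lemma~\ref{Lem:Unfold} and has at most $K_i$ states. Since $u\approx_iu'$, running $\body_s(u)$ and $\body_s(u')$ on $\sigma'$ gives states that are $\sim_{i+1}$-equivalent, and hence $\sim_j$-equivalent. In both cases, applying $\upd_s$ shows that $s$ preserves $\sim_j$.

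Finally, let two tuples be $\sim$-equivalent if they are $\sim_1$-equivalent when equipped with the identity map. After a scan from such a state, $\lambda$ is the relabeling of the scan. The classes are given by explicit finite automata, and the remaining data are computed by running instructions on representatives. \qed
\end{proof}

We describe a step of a plan by a letter of a finite alphabet $A$. The letter is either the form of a new blank document, or a triple $(t,p,q)$ giving an action and the status of the chosen document. Each letter $a$ determines a sequence of instructions ${\rm ins}(a)$: one instruction $\create$, or the body for $t,p,q$.

For any word $w=a_1\cdots a_n$, consider $\natural\,{\rm ins}(a_1)\cdots\natural\,{\rm ins}(a_n)$, where the separator $\natural$ has no effect. This sequence determines the evolution of the hidden words, whether or not the chosen documents exist. Unfold all scans of hidden forms in it by Lemma~\ref{Lem:Unfold}. Apart from separators, there remain instructions $\create$, instructions $\upd$, and scans of exposed forms. Each of them changes the vector $v\in\Nat^Q$ of the numbers of documents by a fixed affine map with coefficients in $\Nat$. Let $\Phi_w$ be the composition of these maps after the last separator.

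\begin{lemma}[Effects are Computed by Transducers]\label{Lem:Effects}
For each coefficient of $\Phi_w$ one can construct a composition of transducers $f$ such that the coefficient equals $|f(w)|$ for all $w\in A^*$.
\end{lemma}
\begin{proof}
We construct a transducer $E_j$ whose input is a sequence of instructions without scans of tiers below $j$. It replaces each scan $s$ of a form $F$ of tier $j$ by $\body_s(u_F)\,\upd_s$, where $u_F$ is the current word, and it copies the other letters. Its control stores the $\sim$-class of the current hidden words.

By Lemmas~\ref{Lem:Unfold} and~\ref{Lem:Feedback}, each input letter changes a word $u_G$ of tier $j$ either to $u_Gq$, or to $\pi_1(u_G)\pi_2(u_F)$ for a form $F$ of tier $j$ and maps $\pi_1,\pi_2\colon Q\to Q\cup\{\varepsilon\}$. These data depend only on the letter and the control. In particular, for a scan of a hidden form, $\pi_1$ is its relabeling, and $\pi_2$ is $\kappa_{s,G}$ if the scan has tier $j$ and erases everything otherwise. Here we use that a body creates at most one document of each form.

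For every form $G$ and scan $s$ of tier $j$, and every map $\pi\colon Q\to Q\cup\{\varepsilon\}$, a register $Z_{G,s,\pi}$ holds $\body_s(\pi(u_G))$. The two kinds of changes are reproduced by
$$Z_{G,s,\pi}:=Z_{G,s,\pi}\ \body_s(\pi(q))\qquad\text{and}\qquad Z_{G,s,\pi}:=Z_{G,s,\pi\circ\pi_1}\ Z_{F,s,\pi\circ\pi_2}.$$
On a scan $s$ of a form $F$ of tier $j$, the transducer appends $Z_{F,s,{\rm id}}\,\upd_s$ to its output.

Let $d$ be the number of vertices of $D$. Let $N_0$ be the identity and $N_j=(N_{j-1}\circ E_j)^d\circ N_{j-1}$. By induction, $N_j$ unfolds scans until none of the tiers $1,\ldots,j$ remains. Indeed, each of the $d$ rounds replaces the scans of tier $j$ by instructions that lie strictly further down in $D$.

The map from $w$ to its sequence of instructions is a homomorphism. We compose it with $N_m$ and with a final transducer, which keeps the coefficients of an affine map in unary registers. This transducer resets the map to the identity on a separator and composes it with the map of each other letter. \qed
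\end{proof}

\begin{theorem}[Tameness Implies Decidability of Planning]\label{Thm:Decidable}
There is an algorithm which, given a tame graph $D$ and an instance of $\Plan(D)$, decides whether a plan exists.
\end{theorem}
\begin{proof}
Consider the following transition system on $A^*\times\Nat^Q$, where $\mathbf 1_q$ denotes a unit vector. A letter $a=(t,p,q)$ is enabled in $(w,v)$ if $v\geqslant\mathbf 1_q$, and it leads to
$$\big(wa,\ \Phi_{wa}(v-\mathbf 1_q+\mathbf 1_{\rho_{t,p}(q)})\big).$$
A letter $a$ that creates a blank document is always enabled and leads to $(wa,\Phi_{wa}(v))$. Let $v_0$ count the documents in the initial model. By induction on $w$, the pair $(w,v)$ is reachable from $(\varepsilon,v_0)$ exactly when $w$ describes a plan and $v$ counts the documents in its result. Let $U_n$ be the set of pairs from which a pair with a positive count of a goal status is reachable in at most $n$ steps.

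\smallskip\noindent\emph{The sets $U_n$ stabilize.} Apply Theorem~\ref{Thm:Monotone} to the functions from Lemma~\ref{Lem:Effects}. If $w\dup w'$ then $wa\dup w'a$, so each coefficient of $\Phi_{wa}$ is at most the corresponding coefficient of $\Phi_{w'a}$. Hence transitions are monotone for the product of $\dup$ and the componentwise order on $\Nat^Q$. This product is a wqo, and the sets $U_0\subseteq U_1\subseteq\cdots$ are upward closed in it. Therefore $U_n=U_{n+1}$ for some $n$, and then all later sets equal $U_n$.

\smallskip\noindent\emph{The sets $U_n$ are computable.} We represent them as finite unions of sets $L\times\{v\mid v\geqslant c\}$, with $L$ regular and $c\in\Nat^Q$. The set $U_0$ has this form. Consider the predecessors of one such set under a letter $a$, and let $b$ be the largest entry of $c$. The condition $\Phi_{wa}(x)\geqslant c$, for $x\in\Nat^Q$, does not change if all coefficients of $\Phi_{wa}$ are truncated at $b$. There are finitely many truncated maps. For each of them, the words $w$ with $wa\in L$ that give this truncation form an effectively regular language, by Lemma~\ref{Lem:Effects}. The corresponding vectors $v$ form an upward closed set whose minimal elements have entries at most $b+1$. So the predecessors have a computable representation of the same kind.

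Equality of two represented sets is decidable. It suffices to compare their sections, which are regular languages, at the vectors bounded by the largest entry in the representations. The algorithm computes $U_0,U_1,\ldots$ until two consecutive sets coincide, and tests whether the last one contains $(\varepsilon,v_0)$. \qed
\end{proof}

Finally, we note that no algorithm for tame graphs can have primitive recursive running time. This follows from a known lower bound.

\begin{proposition}[Planning over Tame Graphs is Hard]
There is a tame graph $D$ for which $\Plan(D)$ is Ackermann-hard.
\end{proposition}
\begin{proof}
Control-state reachability is Ackermann-hard for counter machines with increments, blocking decrements and resets \cite{Schnoebelen}. Take one form $F$ and a public transaction $t$ with edges to a transaction $t'$ and to $(F,CreateDoc)$. This graph is tame.

A leader document stores the control state. Each unit of a counter is a document which stores the name of the counter and the control state. For an increment, the leader creates a unit. For a decrement, the user chooses a unit, which becomes inert. In either case the chosen document checks the control state and announces the new one by calling $t'$. A reset is announced by the leader in the same way and makes all units of the counter inert. \qed
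\end{proof}

\section{Conclusions}

For finite-state locally simple theories, the dependency graph with its public transactions determines whether planning is decidable. Undecidability has three sources: a scan that revisits its own form, a creation cycle in which documents learn about their neighbours, and a scan that relays the results of the user's choices of individual documents. In their absence, a single backward search decides planning, however deep the nesting of calls.

We have not obtained an upper bound on the complexity of this search. The decidability proof also uses the limit of one created document per form in a body, although only for creation within a tier, and we do not know whether this limit can be removed. Extending the classification to references between documents, and to dependencies between separate fields, would bring it closer to the full language of Document Modeling.

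\end{document}
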